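# Exact Particle Thresholds for Conditional Sampling of Variational Autoencoders via Latent-Adaptive Importance Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-adaptive importance resampling (LAIR) samples the conditionals of a variational autoencoder by repeatedly rebuilding its proposal from its own imputations. It is exact with infinitely many particles. With finitely many, resampling thins out the population, so a sample size that works for one iteration may fail at a later one. We ask how many particles LAIR needs to sustain itself. For product models with $d$ blocks and $e^{\kappa d}$ particles, we obtain the exact exponent of its evidence estimate at every iteration from convex programmes over ancestral lineages, and deduce a sharp threshold in $\kappa$. With an exact encoder and perfect initial imputations, the threshold lies strictly below the mutual information between the latents and the missing values. For symmetric models, the long-run threshold has a closed form and does not depend on the initialisation.

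## 1 Introduction

Imputing missing data with a variational autoencoder (VAE) requires samples from the latent posterior $p(z\mid x_{\rm obs})$, whereas the encoder only accepts complete data. LAIR (Simkus & Gutmann, 2023) bridges this gap with $K$ imputations. It uses the mixture of their encoder distributions as an importance proposal, resamples the proposed latents, and decodes them into new imputations.

The particles therefore serve both as an importance sample and as the components of the next proposal. These roles interact. A patchy proposal gives uneven weights, uneven weights leave few distinct parents, and few parents give a patchier proposal. *How large must $K$ be for this feedback not to destroy the sampler?* To answer this question we

- Derive the exact high-dimensional exponent of LAIR's evidence estimate, for general encoders and state spaces (section 3).
- Prove a sharp particle threshold for any number of iterations, bound its long-run limit, and compute that limit for symmetric models (section 4).
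- Evaluate the results on two models, showing that adaptation can destroy a working proposal and that many particles can be worse than one (section 5).

Formal statements and proofs are in appendices A–C.

## 2 Background: Importance resampling for VAEs

### 2.1 Problem and assumptions

We fix $x_{\rm obs}$, drop it from the notation, and write $x$ for the missing values. The model consists of $d$ independent, identical blocks on standard Borel spaces. A block has target $\pi(dz)=p(dz\mid x_{\rm obs})$, prior $p_0(dz)$, decoder $p(dx\mid z)$ and encoder $q(dz\mid x)$. We use the same symbols for their $d$-fold products, and bold letters for $d$-block variables.

The encoder and the prior have positive densities $r(x,z)$ and $r_0(z)$ with respect to $\pi$. The *pseudo-Gibbs chain* alternates between the encoder and the decoder. We assume that at each step of this chain, started from the initial imputation law $\nu$ or from the prior, $r$ has a finite moment of some positive order. We assume the same of $r_0$ under $p_0$. Finite models and non-degenerate linear Gaussian models satisfy these moment conditions.

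The encoder is *exact* if it equals the model posterior. The start is *perfect* if $\nu=p(x_{\rm mis}\mid x_{\rm obs})$. We write $D$ for Kullback–Leibler divergence and $I$ for the mutual information of $z$ and $x$ under $\pi(dz)p(dx\mid z)$ in one block.

### 2.2 Latent-adaptive importance resampling (Simkus & Gutmann, 2023)

LAIR starts from $K$ independent imputations with law $\nu^{\otimes d}$. Iteration $t$ has three steps.

1. **Propose.** Draw one latent from each $q(\cdot\mid\mathbf x_l)$ and $R$ latents from the prior.
2. **Weight.** Give proposal $\mathbf z_i$ the weight $w_i=1/g_t(\mathbf z_i)$, where
$$g_t(\mathbf z)=\sum_{l=1}^K r(\mathbf x_l,\mathbf z)+R\,r_0(\mathbf z).\tag{1}$$
3. **Resample and decode.** Independently $K$ times, select a proposal with probability $\bar w_i=w_i/W_t$, where $W_t=\sum_iw_i$, and draw an imputation from its decoder distribution.

These are the original weights up to a constant, scaled so that $W_t$ is the estimate of $p(x_{\rm obs})$ divided by its true value. By (1), for every $f\ge0$,
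$$\mathbb E\Big[\sum_i w_if(\mathbf z_i)\,\Big|\,\text{past}\Big]=\int f\,d\pi.\tag{2}$$

The quantity $W_t$ also controls the samples. Let $\Pi_t$ be the law of a resampled latent given the imputations entering iteration $t$. Appendix C shows that for $\delta\in(0,1)$,
$$\mathbb P(W_t\le\delta)-2\delta^{1/3}\ \le\ \mathbb E\|\Pi_t-\pi\|_{\rm TV}\ \le\ \mathbb E|W_t-1|.\tag{3}$$

Throughout, $d\to\infty$ and $d^{-1}\log K\to\kappa>0$. Either $R=0$, or $R/(K+R)$ has a limit in $(0,1)$. An iteration is *accurate* if $W_t\to1$ in probability. Since $\mathbb EW_t=1$, it then yields a fresh posterior sample. An iteration *collapses* if $W_t$ is exponentially small.

### 2.3 The sample size of importance sampling (Chatterjee & Diaconis, 2018)

For a fixed proposal $q$ with concentrated log-weights, Chatterjee & Diaconis (2018) show that about $e^{D(\pi\|q)}$ samples are necessary and sufficient. Bickel et al. (2008) give related results for one step of a particle filter, and Beh et al. (2025) treat estimated Gaussian proposals. For LAIR, the divergence of the proposal is itself an unknown outcome of earlier iterations.

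LAIR is a form of population Monte Carlo (Cappé et al., 2004) with deterministic-mixture weights (Elvira et al., 2017). Limit theorems for related adaptive schemes keep the dimension fixed (Douc et al., 2007; Delyon & Portier, 2021). More recently, Aeckerle-Willems et al. (2026) bound the error of a two-stage sampler through the density-estimation error of its proposal, and Mousavi & Elvira (2026) give a diagnostic for loss of proposal diversity. We know of no earlier sharp threshold for the iterated mixture-weighted scheme. As section 5.1 shows, this threshold can lie where the proposal is still asymptotically singular to the target.

## 3 The exact exponent of LAIR

Tracing a proposal backwards gives a *lineage* $(X_0,Z_1,X_1,\dots,Z_t)$. If $R>0$, a lineage can also be born from the prior at iteration $s$, and is then $(Z_s,X_s,\dots,Z_t)$. We group lineages into families by their birth time and by the empirical law $P$ of their $d$ blocks.

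For a variable $V$ of the lineage, let $\overline V$ be the prefix ending at $V$. We allow $V=\varnothing$, the empty prefix. Under a one-block law $P$, define two conditional divergences:

- The *cost* $c(V)$ is the expected divergence of the law of $V$, given all earlier variables, from the kernel that LAIR uses to draw it ($\nu$, $p_0$, $q$ or $p$).
- The *information* is $\iota(V,Z_s)=\mathbb E_P\,D\big(P(Z_s\in\cdot\mid\overline V)\,\|\,\pi\big)$, for $V$ earlier than $Z_s$.

Three rules now define numbers $n(V)$, $\ell_s$ and $\lambda_s$. Informally, the family has $e^{dn(V)}$ members at stage $V$, its weight at iteration $s$ is $e^{-d\ell_s}$, and $W_s\approx e^{-d\lambda_s}$.

**Rule I. Atypical draws reduce the size of a family.** Set $n(\varnothing)=0$, and $n(V)=\kappa-c(V)$ for the first variable. For an encoder draw,
$$n(Z_s)=n(X_{s-1})-c(Z_s).\tag{4}$$

**Rule II. The narrowest ancestral bottleneck sets the weight.** Mixture weights give a region its posterior mass, however many proposals land there. The descendants of one ancestor at stage $V$ can reach a mass of about $e^{-d\iota(V,Z_s)}$. Accordingly,
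$$\ell_s=\max_{V\text{ earlier than }Z_s}\big\{\iota(V,Z_s)-n(V)\big\}.\tag{5}$$
The term $V=\varnothing$ gives $\ell_s\ge D(P_{Z_s}\|\pi)\ge0$.

**Rule III. Resampling converts relative weight into size.** For a decoder draw,
$$n(X_s)=\kappa+\lambda_s-\ell_s-c(X_s).\tag{6}$$

The recursion is closed by the heaviest family that is present:
$$\lambda_t=\inf\{\ell_t(P):\ n(V)>0\text{ for all }V\ne\varnothing\}.\tag{7}$$
The infimum runs over all birth times and all laws of lineages ending at $Z_t$. Conditional divergences from fixed kernels are convex in $P$, so each $\ell_s$ is convex and each $n(V)$ is concave. For each birth time, (7) is therefore a convex programme.

Our main result, theorem A.3, is that this calculation is exact:
$$-\frac1d\log W_t\ \longrightarrow\ \lambda_t\quad\text{in probability, for every fixed }t.\tag{8}$$
It holds for all $\kappa$ when $R=0$. When $R>0$ it requires $\kappa$ to be *regular*, meaning that $\sup_P\min_{V\ne\varnothing}n(V)\ne0$ for each birth time and each end time up to $t$. The thresholds in section 4 do not need this condition.

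### 3.1 Verification on a non-adaptive proposal

Suppose that $R=0$ and the encoder ignores $x$. Then $\lambda_1=\inf\{D(\mu\|\pi):D(\mu\|q)<\kappa\}$. This is positive for $\kappa<D(\pi\|q)$ and zero for $\kappa>D(\pi\|q)$, in agreement with section 2.3.

## 4 Particle thresholds

### 4.1 A sharp threshold for any number of iterations

Set every $\lambda_s$ in (6) to zero. Let $\kappa_t$ be the infimum of those $\kappa$ for which, for every $s\le t$, some lineage law ending at $Z_s$ has all $n(V)\ge0$ and $\ell_s=0$.

*For $\kappa>\kappa_t$ the first $t$ iterations are all accurate. For $\kappa<\kappa_t$ one of them collapses, except with exponentially small probability* (theorem B.1). The threshold for sustained accuracy is thus $\kappa_\infty=\sup_t\kappa_t$.

### 4.2 The cost of sustaining the sampler

We can bound $\kappa_\infty$ using a single decode–encode step. For a law $\Gamma$ of $(Z,X,Z')$, write $\Gamma_Z$ for its first marginal and define
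$$a=D(\Gamma_{ZZ'}\|\Gamma_Z\otimes\pi),\qquad b=D(\Gamma\|\Gamma_Z\,p\otimes\pi),\qquad c=D(\Gamma\|\Gamma_Z\,p\,q).$$
For $u\in[0,1]$, define also
$$G_u(z)=-(1+u)\log\int\Big(\int r(x,z')^u\,p(dx\mid z)\Big)^{\frac1{1+u}}\pi(dz'),\tag{9}$$
which resembles the coding exponent of Gallager (1965). Put
$$J_-=\sup_u\inf_zG_u(z),\qquad J_+=\inf_{\Gamma_Z=\Gamma_{Z'}=\pi}\max\{a+c,\ b\}.$$

The two terms in $J_+$ have distinct meanings. The condition $\kappa>b$ provides enough imputations to cover the posterior. The condition $\kappa-c>a$ provides enough *distinct latent parents*, and arises from the feedback.

Prior proposals enter through the Chernoff information $C=\inf_\mu\max\{D(\mu\|p_0),D(\mu\|\pi)\}$. We set $C=\infty$ if $R=0$. Theorem B.2 shows that, from a perfect start,
$$\min\{J_-,C\}\ \le\ \kappa_\infty\ \le\ J_+.\tag{10}$$
Below the lower bound, collapse recurs in every sufficiently long window of iterations, whatever the start. For an exact encoder, $J_+<I$ under a finiteness condition.

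### 4.3 Symmetric models

Call a block *symmetric* if its spaces are finite, $\pi$ is uniform, and $p$ and $q$ are positive and equivariant under a group that acts on both spaces, transitively on the latents. The prior and $\nu$ need not be symmetric. Then $G_u$ does not depend on $z$, and
$$J_-=J_+=J:=\max_{0\le u\le1}G_u.\tag{11}$$
Moreover, *for $\kappa>J$ all sufficiently late iterations are accurate, from any $\nu$* (theorem B.3).

Hence $J$ is the exact long-run threshold whenever $C\ge J$, and in particular when $R=0$. In that case it is no more expensive to recover from a poor initialisation than to maintain a perfect one.

## 5 Evaluation

Both examples use an exact encoder, a perfect start and $R=0$.

### 5.1 Binary latents

Let $z$ be a uniform bit, and let the decoder flip it with probability $0.1$. By (4) and (5), $\kappa_1$ minimises $\max\{D(P\|\nu q),D(P\|\nu\otimes\pi)\}$ subject to $P_Z=\pi$. By symmetry, this is the Chernoff information between Bernoulli$(0.1)$ and Bernoulli$(0.5)$. Equation (9) becomes
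$$G_u=-(1+u)\log\frac{(0.9\cdot1.8^u+0.1\cdot0.2^u)^{\frac1{1+u}}+(0.1\cdot1.8^u+0.9\cdot0.2^u)^{\frac1{1+u}}}{2}.$$

| Requirement | Exponent per block |
|---|---|
| An accurate first iteration | $\kappa_1\approx0.112$ |
| Sustained accuracy | $J\approx0.148$ |
| A proposal close to $\pi$ | at least $I\approx0.368$ |

For the last row, each mixture component concentrates on a set of $\pi$-measure $e^{-dI+o(d)}$. The mixture is therefore asymptotically singular to $\pi$ when $\kappa<I$.

For $\kappa_1<\kappa<J$, LAIR starts with a working proposal and loses it by adapting. Freezing the initial proposal would have kept every iteration accurate. For $J<\kappa<I$, every iteration is accurate although no proposal resembles the posterior.

### 5.2 Linear Gaussian VAE

Let $\pi=\mathcal N(0,1)$ and $p(\cdot\mid z)=\mathcal N(\rho z,1-\rho^2)$ with $0<\rho<1$, so that $I=-\frac12\log(1-\rho^2)$. The bounds (10) agree to leading order in both extremes (appendix C):
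$$\kappa_\infty/I\to\tfrac14\quad(\rho\to0),\qquad\kappa_\infty/I\to1\quad(\rho\to1).\tag{12}$$

The bias is also not monotone in $K$. With $K=1$, LAIR is a stationary Gibbs sampler and its output has exactly the target law. With $K\approx e^{\kappa d}$ and small $\kappa$, the first output has too little variance and is asymptotically singular to the target (theorem C.1). Accuracy returns above $\kappa_1$.

## 6 Discussion

Simkus & Gutmann (2023) identify strong dependence between latents and visibles as a pitfall of Gibbs-like samplers, and address it by marginalising the missing values in the weights. Our results show that this dependence reappears in the number of particles. In the Gaussian model, a nearly deterministic decoder makes the required exponent almost the full mutual information. A noisy decoder reduces it to a quarter.

The analysis concerns product models, exponentially many particles, and iteration numbers fixed as $d$ grows. It does not address the limit of many iterations at fixed $d$. For non-symmetric models, $\kappa_\infty$ is characterised by convex programmes, but we have no closed form. Whether such models can need more particles to recover from a poor start than to maintain a perfect one remains open.

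## A Exponent proofs

Two questions must be settled to prove (8): (i) does every lineage that carries appreciable weight obey the rules, and (ii) does every family allowed by the rules appear?

In theorems A.1 and A.2, the numbers $\lambda_s$ in (6) are replaced by arbitrary real offsets $\theta_s$. Constants in $O(\delta)$ depend only on $t$. "With high probability" means with probability tending to one.

Note first that finite costs imply finite informations. The sum of the costs is the divergence of $P$ from the pseudo-Gibbs law. The Donsker–Varadhan inequality and our moment assumption then give $\mathbb E_P\log^+r<\infty$. By convexity,
$$\iota(V,Z_s)\le\iota(X_{s-1},Z_s)\le c(Z_s)+\mathbb E_P\log^+r(X_{s-1},Z_s).$$
For a prior draw, use $r_0$ instead.

We begin with question (i). The change of measure and the reduction to one block follow the pattern of information-theoretic strong converses (Tyagi & Watanabe, 2020).

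**Theorem A.1.** *Let $\mathcal E$ be an event determined by the run and by one latent resampled at iteration $t$. Suppose that on $\mathcal E$ the lineage of this latent has a fixed birth time and*
$$W_s\ge e^{-(\theta_s+\delta)d}\quad\text{for all }s\le t.\tag{13}$$
*Suppose also that $\mathbb P(\mathcal E)\ge e^{-\delta d}$ and $K+R\le e^{(\kappa+\delta)d}$. Let $P$ be the law, given $\mathcal E$, of a uniformly chosen block of the lineage. Then all $n(V)\ge-O(\delta)$, and $\ell_t\le\theta_t+O(\delta)$. For arbitrary initial imputations, this remains true with $c(X_0)$ replaced by zero.*

*Moreover, with the start $\nu^{\otimes d}$, suppose that for every $\delta>0$ the event (13) has probability at least $e^{-\delta d}$ for infinitely many $d$. Then some $P$ has all $n(V)\ge0$ and $\ell_t\le\theta_t$.*

*Proof.* Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$, so that $D(\mathbb Q\|\mathbb P)\le\delta d$. Expectations and entropies in this proof are under $\mathbb Q$.

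Let $\mathcal F_V$ contain all draws of the algorithm up to and including stage $V$. Let $k_V$ be the index of the selected latent's ancestor at that stage. Define
$$h(V)=H(k_V\mid\mathcal F_V)\ge0,\qquad h(\varnothing)=0,$$
$$\alpha_i=\mathbb Q(k_{Z_s}=i\mid\mathcal F_{Z_s}),\qquad L_s=\mathbb E\sum_i\alpha_i\log\frac{\alpha_i}{w_i}=\mathbb E\,D(\alpha\|\bar w)-\mathbb E\log W_s.$$

Every $d$-block cost or information is at least $d$ times its counterpart under $P$. This follows from superadditivity of divergence from a product measure, and then from convexity, used to remove the conditioning on other blocks and to average over blocks.

*Selecting an index.* Suppose a stage draws $\xi=(\xi_1,\xi_2,\dots)$, where under $\mathbb P$ the variable $\xi_i$ has law $\mu_i$ given the past $\mathcal F$. For any random index $k$, the chain rule gives
$$\mathbb E\,D\big(\mathbb Q(\xi\mid\mathcal F,k)\,\|\,\mathbb P(\xi\mid\mathcal F)\big)\le H(k\mid\mathcal F)-H(k\mid\mathcal F,\xi)+\delta d.$$
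Retaining only coordinate $k$, we obtain
$$H(k\mid\mathcal F,\xi)+\mathbb E\,D\big(\mathbb Q(\xi_k\mid\mathcal F,k)\,\|\,\mu_k\big)\le H(k\mid\mathcal F)+\delta d.\tag{14}$$

At the first variable, (14) gives $h(V)\le d(\kappa-c(V)+2\delta)$. At an encoder draw the index is unchanged and the prefix is determined by $(\mathcal F,k)$, so
$$h(Z_s)\le h(X_{s-1})-d\,c(Z_s)+\delta d.\tag{15}$$

At a decoder draw, take $\xi_i$ to be the pair consisting of a parent index and an imputation. All these pairs have the same law, so by convexity we may drop the conditioning on $k$ in the divergence in (14). By the chain rule, what remains is at least $\mathbb E D(\alpha\|\bar w)+d\,c(X_s)$. Using (13),
$$h(X_s)\le d\big(\kappa+\theta_s-c(X_s)+3\delta\big)-L_s.\tag{16}$$

*Using the mixture weights.* Let $\omega$ be the run up to stage $Z_s$. Consider the two laws $\mathbb Q(d\omega)\alpha_i(\omega)$ and $\mathbb P(d\omega)w_i(\omega)$ of $(\omega,i)$. By (2), the second is a probability law under which $\mathbf z_i$ has law $\pi$ and is independent of all earlier stages. The divergence of the first from the second is at most $\delta d+L_s$. For $V$ earlier than $Z_s$, data processing therefore gives
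$$\mathbb E\,D\big(\mathbb Q(\mathbf Z_s\mid\mathcal F_V)\,\|\,\pi\big)\le L_s+\delta d.$$
Conditioning also on $k_V$ raises the left side by at most $h(V)$, and determines the prefix $\overline V$. Hence
$$L_s\ge d\,\iota(V,Z_s)-h(V)-\delta d.\tag{17}$$

*Conclusion.* Comparing (15)–(17) with (4)–(6), induction gives
$$h(V)\le d\big(n(V)+O(\delta)\big),\qquad L_s\ge d\big(\ell_s-O(\delta)\big).$$
Since $h\ge0$, the bound on $n$ follows. Under $\mathbb P$ the final selection has law $\bar w$, so $\mathbb E D(\alpha\|\bar w)\le\delta d$ at iteration $t$. Thus $L_t\le d(\theta_t+2\delta)$, which bounds $\ell_t$. For arbitrary initial imputations, start the induction from $h(X_0)\le\log K$.

For the last assertion, there are at most $t+1$ birth times. The first part, applied with $2\delta$, thus gives laws $P_\delta$ with a common birth time along a sequence $\delta\to0$. Their costs are bounded by (4) and (6), so their densities relative to the pseudo-Gibbs law are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges setwise. Divergence is jointly lower semicontinuous under setwise convergence. Hence each $\ell_s$ is lower semicontinuous and each $n(V)$ is upper semicontinuous, and the limit has the required properties. ∎

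We now turn to question (ii). The second-moment estimate below is in the spirit of soft covering (Wyner, 1975; Cuff, 2013), and the constraints at each generation parallel those of Derrida (1985). The additional difficulty is that families suppress each other's weights through (1). We handle this by allowing any proposal to continue a lineage, whether or not it descends from that lineage.

**Theorem A.2.** *Suppose that for every $\delta>0$ and $s<t$, we have $W_s\le e^{-(\theta_s-\delta)d}$ with high probability. Let $P$ have $n(V)>0$ for all $V\ne\varnothing$. Then for every $\eta>0$, we have $W_t\ge e^{-(\ell_t+\eta)d}$ with high probability.*

*If also $P_{Z_t}=\pi$ and $\iota(V,Z_t)<n(V)$ for all earlier $V\ne\varnothing$, then iteration $t$ is accurate.*

*Proof.* Fix a small $\delta>0$. List the variables as $V_1,\dots,V_N=Z_t$, with $V_0=\varnothing$. Under $P^{\otimes d}$, let $Y_j$ be the prefix ending at $V_j$, and let $P_j$ be the kernel that extends $Y_{j-1}$.

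Let $\Lambda_j$ be the density of $P_j$ relative to the kernel used by LAIR, set to zero where it exceeds $e^{(c(V_j)+\delta)d}$. By the law of large numbers, this truncation removes probability $o(1)$ under $P^{\otimes d}$.

*Construction.* We give each particle at stage $j$ a mass and a label. The label is a prefix ending in the particle's own value. Let $M_j$ be the resulting measure on prefixes, and let $M_0$ be a unit mass at $\varnothing$.

- If $V_1=X_0$, the initial imputation $\mathbf x_i$ has mass $\Lambda_1(\mathbf x_i)/K$.
- If $V_j=Z_s$ and the imputations have labels $y_l$ and masses $\mu_l$, put
$$\tilde\varphi(\mathbf z)=\sum_l\mu_l\,\Lambda_j(y_l,\mathbf z)\,r(\mathbf x_l,\mathbf z).$$
Proposal $\mathbf z_i$ has mass $w_i\tilde\varphi(\mathbf z_i)$. Its label is $(y_l,\mathbf z_i)$, with $l$ drawn independently in proportion to the summands at $\mathbf z_i$. If the lineage is born at $Z_s$, use $\tilde\varphi=\Lambda_1r_0$ and the label $\mathbf z_i$.
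- If $V_{j+1}=X_s$, an imputation $\mathbf x$ whose parent $\mathbf z_i$ has label $y$ receives the label $(y,\mathbf x)$ and the mass
$$K^{-1}W_s\,\tilde\varphi(\mathbf z_i)\,\Lambda_{j+1}(y,\mathbf x).$$
This mass is set to zero if $W_s>e^{-(\theta_s-\delta)d}$ or $\tilde\varphi(\mathbf z_i)>B_s$. The constant $B_s=e^{(\ell_s+O(\delta))d}$ is chosen below.

Given the past, including its labels, the atoms of $M_j$ are independent. By (2) and the resampling rule,
$$\mathbb E[M_j\mid\text{past}]\le M_{j-1}\otimes P_j,$$
with equality apart from the truncations. In particular, $\mathbb EM_j$ is dominated by the law of $Y_j$.

By (1), a proposal's mass is at most $e^{(c(V_j)+\delta)d}\max_l\mu_l$, or at most $e^{(c(V_j)+\delta)d}/R$ at a birth. By (4) and (6), all masses at stage $j$ are therefore bounded by a constant
$$m_j=e^{-(n(V_j)-O(\delta))d},\qquad m_0=1.$$

*Second moments.* For $f,f'\ge0$, conditional independence gives
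$$\mathbb E[M_j(f)M_j(f')\mid\text{past}]\le M_{j-1}(P_jf)\,M_{j-1}(P_jf')+m_j\,M_{j-1}(P_j(ff')).$$
Iterating, with $\mathbb E_P$ denoting expectation under $P^{\otimes d}$,
$$\mathbb E[M_j(f)M_j(f')]\le\sum_{k=0}^jm_k\,\mathbb E_P\big[\mathbb E_P(f\mid Y_k)\,\mathbb E_P(f'\mid Y_k)\big].\tag{18}$$
For small $\delta$, the total mass $|M_j|$ thus satisfies $\mathbb E|M_j|^2\le1+o(1)$.

*Choice of $B_s$.* Let $V_j=Z_s$. For $k<j$, let $f_k(Y_k,\mathbf z)$ be the density relative to $\pi$ of $\mathbf Z_s$ given $Y_k$. Let $\mathcal T$ be the set on which $f_k\le e^{(\iota(V_k,Z_s)+\delta)d}$ for all $k<j$. By the law of large numbers, $P^{\otimes d}(\mathcal T)\to1$. Define
$$\varphi(\mathbf z)=\int f_{j-1}(y,\mathbf z)\,M_{j-1}(dy),\qquad\psi(\mathbf z)=\int (f_{j-1}1_{\mathcal T})(y,\mathbf z)\,M_{j-1}(dy).$$
Then $\tilde\varphi\le\varphi$, $\psi\le\varphi$, and $\mathbb E\int(\varphi-\psi)\,d\pi\le P^{\otimes d}(\mathcal T^c)\to0$.

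For fixed $\mathbf z$, the conditional expectation of $f_{j-1}$ given $Y_k$ is $f_k$. That of $f_{j-1}1_{\mathcal T}$ is at most $f_k$, and vanishes when $f_k$ exceeds its bound. Since $\int f_k\,d\pi=1$, equation (18) yields
$$\mathbb E\int\varphi\psi\,d\pi\le\sum_{k<j}m_k\,e^{(\iota(V_k,Z_s)+\delta)d}\le e^{(\ell_s+O(\delta))d}.\tag{19}$$
Choose $B_s$ to be $e^{\delta d}$ times this bound, which involves only earlier stages. As $\varphi1_{\{\varphi>B_s\}}\le\varphi-\psi+\varphi\psi/B_s$,
$$\mathbb E\int\tilde\varphi\,1_{\{\tilde\varphi>B_s\}}\,d\pi\to0.\tag{20}$$

*Conclusion.* Each truncation loses expected mass $o(1)$. For $\Lambda_j$ this follows from the domination of $\mathbb EM_{j-1}$. For $B_s$ it follows from (2) and (20). For $W_s$ it follows from the hypothesis, Cauchy–Schwarz and the bound on $\mathbb E|M_j|^2$. Hence $\mathbb E|M_j|\to1$, and so $|M_j|\to1$ in $L^2$.

At the final stage,
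$$B_tW_t\ge\sum_iw_i\tilde\varphi(\mathbf z_i)1_{\{\tilde\varphi(\mathbf z_i)\le B_t\}}=|M_N|-o_{\mathbb P}(1).$$
Taking $\delta$ small proves the first claim.

Under the additional assumptions, $f_0=1$ at the final stage. The term $k=0$ of (18) then contributes at most one to (19), and the other terms tend to zero for small $\delta$. Thus $\mathbb E\int\psi^2d\pi\le1+o(1)$, while $\mathbb E\int\psi\,d\pi\to1$. It follows that $\psi\to1$ in $L^2(\mathbb P\otimes\pi)$. Both $\varphi-\psi$ and $\varphi-\tilde\varphi$ are non-negative with vanishing mean, so by (2),
$$\mathbb E\big|W_t-|M_N|\big|\le\mathbb E\int|1-\tilde\varphi|\,d\pi\to0.\qquad∎$$

The two answers combine to give (8).

**Theorem A.3.** *If $\kappa$ is regular up to iteration $t$, then $\lambda_t<\infty$ and $-d^{-1}\log W_t\to\lambda_t$ in probability. Every $\kappa>0$ is regular if $R=0$ or $t=1$.*

*Proof.* Call $P$ strictly feasible if $n(V)>0$ for all $V\ne\varnothing$. At $t=1$, the zero-cost law is strictly feasible for each birth time. A strictly feasible law with $\ell_s<\lambda_s+\kappa$ remains strictly feasible when extended by zero-cost draws. By induction, all $\lambda_s$ are finite. This also proves regularity when $t=1$, and when $R=0$, where there is only one birth time.

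Assume the convergence for $s<t$, and take $\theta_s=\lambda_s$ for those $s$. Theorem A.2 gives $W_t\ge e^{-(\lambda_t+\eta)d}$ with high probability.

Suppose that $\mathbb P(W_t\ge e^{-(\lambda_t-\eta)d})$ does not tend to zero. Theorem A.1 then gives $P$ with all $n(V)\ge0$ and $\ell_t\le\lambda_t-\eta$. By regularity, there is a strictly feasible law with the same birth time, and its $\ell_t$ is finite. Mixing a small amount of it into $P$ gives a strictly feasible law with $\ell_t<\lambda_t$. This contradicts (7). ∎

## B Threshold proofs

By Markov's inequality, the hypothesis of theorem A.2 always holds with zero offsets. We use zero offsets unless stated otherwise.

**Theorem B.1.** *If $\kappa>\kappa_t$, iterations $1,\dots,t$ are accurate. If $\kappa<\kappa_t$, there is $\delta>0$ such that $\mathbb P(\min_{s\le t}W_s\ge e^{-\delta d})\le e^{-\delta d}$ for all large $d$.*

*Proof.* The equality $\ell_s=0$ means that $P_{Z_s}=\pi$ and $\iota(V,Z_s)\le n(V)$ for all earlier $V$. Increasing $\kappa$ increases no $\ell_s$ and strictly increases every $n(V)$ with $V\ne\varnothing$. Above $\kappa_t$, the strict conditions of theorem A.2 therefore hold for each $s\le t$.

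If the second claim failed, the last part of theorem A.1, applied to each $s\le t$, would give $\kappa\ge\kappa_t$. ∎

The next theorem gives (10).

**Theorem B.2.**

1. *Let $m\ge3$ and $\kappa<\min\{(1-2/m)J_-,C\}$. There is $\delta>0$ such that for all large $d$, any initial imputations and any $t_0\ge0$,*
$$\mathbb P\Big(\min_{1\le s\le m}W_{t_0+s}\ge e^{-\delta d}\Big)\le e^{-\delta d}.$$
2. *From a perfect start, every iteration is accurate if $\kappa>J_+$.*
3. *If the encoder is exact, $0<I<\infty$, and $D(\pi p\otimes\pi\,\|\,\pi pq)<\infty$, then $J_+<I$.*

*Proof.* We have $c=b-\mathbb E_\Gamma\log r(X,Z')$ and $b=a+\mathbb E_\Gamma D(\Gamma_{X\mid Z,Z'}\|p(\cdot\mid Z))$. Applying the Gibbs variational principle first to $X$ and then to $Z'$ gives
$$u(a+c)+(1-u)b\ \ge\ (1+u)a-\mathbb E_\Gamma\log\int r(x,Z')^up(dx\mid Z)\ \ge\ \mathbb E_\Gamma G_u(Z).\tag{21}$$
On finite spaces, equality is attained for any prescribed $\Gamma_Z$.

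*Part 1.* Restart time at $t_0$ and suppose that the bound fails. For large $d$, one birth time contributes probability at least $e^{-2\delta d}$. Theorem A.1 gives $P$ with $n(V)\ge-O(\delta)$ and $\ell_m\le O(\delta)$. By (6), $\ell_s\le\kappa+O(\delta)$ for every $s$ in the lineage.

A birth from the prior at iteration $s$ would force both $D(P_{Z_s}\|p_0)$ and $D(P_{Z_s}\|\pi)$ to be at most $\kappa+O(\delta)$. For small $\delta$ this contradicts $\kappa<C$. The lineage therefore spans the window.

Let $a_s,b_s,c_s$ be the divergences of the law of $(Z_s,X_s,Z_{s+1})$. Dropping earlier conditioning can only reduce costs and informations, so (4)–(6) give
$$b_s\le\kappa+\ell_{s+1}-\ell_s,\qquad a_{s+1}+c_s\le\kappa+\ell_{s+2}-\ell_s,\qquad a_1\le\kappa+\ell_2.$$
Summing over $s=1,\dots,m-2$, we find that $\sum b_s$ and $\sum(a_s+c_s)$ are both at most $m\kappa+O(\delta)$. By (21), $(m-2)J_-\le m\kappa+O(\delta)$, which is false for small $\delta$.

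*Part 2.* Choose $\Gamma$ with both latent marginals $\pi$ and $\max\{a+c,b\}<\kappa$. Run the stationary chain $Z_0,X_0,Z_1,\dots$ with kernel $\Gamma(dx,dz'\mid z)$, and obtain $P$ by discarding $Z_0$. For all $s\ge0$,
$$c(X_s)+c(Z_{s+1})\le c,\qquad c(X_s)+\iota(X_s,Z_{s+1})\le b.$$
These are equalities for $s\ge1$. For $s=0$ they follow from data processing, since the start is perfect. Also $\iota(V,Z_{s+1})\le a$ for $V$ no later than $Z_s$.

Inductively, $\ell_s=0$, every $V\neq\varnothing$ has $n(V)\ge\kappa-c>a$, and $n(X_s)>\iota(X_s,Z_{s+1})$. Theorem A.2 now applies.

*Part 3.* Take $\Gamma_\eta=(1-\eta)\,\pi pq+\eta\,\pi p\otimes\pi$. Both latent marginals are $\pi$. Convexity and data processing give $a,b\le(1-\eta)I$.

With $\Phi(y)=y\log y-y+1$, we have $c=\mathbb E_{\pi pq}\Phi(1-\eta+\eta/r)$. The integrand divided by $\eta$ tends to zero and is dominated by the integrable function $\Phi(1/r)$. Thus $c=o(\eta)$, and $\max\{a+c,b\}<I$ for small $\eta$. ∎

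Symmetry closes the gap between the bounds and removes the need for a perfect start.

**Theorem B.3.** *For a symmetric block, $J_-=J_+=J$. For $\kappa>J$ and any $\nu$, there is $t_0$ such that every fixed iteration $t\ge t_0$ is accurate.*

*Proof.* Fix a latent $z$ and take $\Gamma_Z=\delta_z$. The left side of (21) is convex and continuous in $\Gamma$, and linear in $u$. By the minimax theorem, the minimum of $\max\{a+c,b\}$ is $J$.

Average a minimiser over the stabiliser of $z$, and transport it to the other latents by the group. This gives an equivariant kernel $\Gamma(dx,dz'\mid z)$ whose divergences are the same at every $z$. Its latent transition matrix commutes with a transitive action, and so preserves $\pi$. Hence $J_+\le J=J_-$, and (21) gives the reverse inequality.

Now let $\kappa>J$. Mix a little of $p\otimes\pi$ into $\Gamma$, so that it is positive and still has $2\eta:=\kappa-\max\{a+c,b\}>0$. Use the offsets $\theta=(\lambda_1,0,0,\dots)$, which satisfy the hypothesis of theorem A.2 by theorem A.3 at $t=1$.

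Choose a strictly feasible lineage law with $\ell_1<\lambda_1+\eta$, and extend it repeatedly by $\Gamma$. Write $e_s=\ell_s-\theta_s\ge0$. Then for $s\ge1$,
$$n(X_s)\ge n(Z_{s+1})=\kappa-e_s-c.$$
In (5), a term with $V\in\{X_s,Z_{s+1}\}$ and $s\ge1$ is at most $e_s+\max\{a+c,b\}-\kappa=e_s-2\eta$. From iteration 2 onwards, the terms with $V\in\{\varnothing,X_0,Z_1\}$ are at most $a$. By induction $e_s\le a+\eta$, so all $n(V)$ with $V\ne\varnothing$ are bounded below by a positive constant.

The latent chain has a positive transition matrix. Hence $\iota(V,Z_t)\to0$ uniformly as the distance from $V$ to $Z_t$ grows, and $\iota(\varnothing,Z_t)\to0$. Therefore $e^*=\limsup_se_s$ satisfies $e^*\le\max\{e^*-2\eta,0\}$, which forces $e^*=0$. For large $t$, all terms of (5) with $V\ne\varnothing$, near or distant, are then below a fixed negative constant.

It remains to make the last marginal exact. Since $P_{Z_t}\to\pi$, we can write $\pi=(1-\tau_t)P_{Z_t}+\tau_t\mu_t$ for probability laws $\mu_t$ and numbers $\tau_t\to0$. With probability $\tau_t$, replace $Z_t$ by an independent draw from $\mu_t$. By convexity, finiteness and positivity, this increases $c(Z_t)$ and each $\iota(V,Z_t)$ by at most a fixed multiple of $\tau_t$. For large $t$, all conditions of theorem A.2 hold. ∎

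## C Additional details

### C.1 Proof of equation (3)

Condition on the imputations entering iteration $t$. For $0\le f\le1$, equation (2) gives
$$|\Pi_t(f)-\pi(f)|=\Big|\mathbb E\Big[(1-W_t)\sum_i\bar w_if(\mathbf z_i)\Big]\Big|\le\mathbb E|1-W_t|.$$

For the lower bound, let $S=\{g_t\ge1/\delta\}$, and let $\beta$ be the conditional probability that $W_t\le\delta$. On that event all proposals lie in $S$, so $\Pi_t(S)\ge\beta$. The total weight in $S$ has mean $\pi(S)$ and variance at most $\int_Sg_t^{-1}d\pi\le\delta$. Chebyshev's inequality gives $\pi(S)\le\delta+\sqrt{\delta/\beta}$.

If $\beta\ge\delta^{1/3}$, it follows that $\|\Pi_t-\pi\|_{\rm TV}\ge\beta-2\delta^{1/3}$. Otherwise this bound is trivial. Averaging proves (3). ∎

### C.2 Linear Gaussian VAE

Write $\sigma^2=1-\rho^2$. Gaussian integration gives
$$\int r(x,z')^up(dx\mid z)=\frac{\sigma^{-u}}{\sqrt{1+u\rho^2}}\exp\Big\{-\frac{u\rho^2[\rho^2z^2-2zz'+(1-u\sigma^2)z'^2]}{2\sigma^2(1+u\rho^2)}\Big\}.$$
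A second integration shows that $G_u(z)-G_u(0)$ is a non-negative multiple of $z^2$, and that
$$G_u(0)=I-\frac u2\log(1+u\rho^2)+\frac{1+u}2\log\frac{\sigma^2+u+u\rho^2\sigma^2}{1+u}.$$

Taking $u=1$ and using theorem B.2 gives $I-\frac32\log2\le\kappa_\infty<I$. This proves the second limit in (12).

Taking $u=\frac12$ gives $J_-\ge\rho^2/8+O(\rho^4)$. For the upper bound, let $Z\sim\pi$, $X\sim p(\cdot\mid Z)$ and $Z'\sim\mathcal N(\rho X/2,1-\rho^2/4)$. Then $a=O(\rho^4)$, and both $b$ and $c$ equal $\rho^2/8+O(\rho^4)$. Since $I\sim\rho^2/2$, the first limit follows.

Finally, we identify the bias for small $\kappa$. Let $P_0=\nu q$, $P_1=\nu\otimes\pi$ and $P_\beta\propto P_0^{1-\beta}P_1^\beta$. The function $\beta\mapsto D(P_\beta\|P_0)$ increases continuously and strictly from zero.

**Theorem C.1.** *In the setting of section 5.2, let $\kappa=D(P_\beta\|P_0)$ with $\beta>0$ sufficiently small. A latent resampled at the first iteration satisfies*
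$$\frac{\|\mathbf z\|^2}{d}\ \longrightarrow\ v_\beta=\frac{1-\beta\rho^2}{1-\beta^2\rho^2}<1\quad\text{in probability}.$$

*Proof.* Inverting the precision matrix of $P_\beta$ shows that its marginal variances are $v_\beta$. At the first iteration,
$$n(Z_1)=\kappa-D(P\|P_0),\qquad\ell_1=\max\{D(P_Z\|\pi),\ D(P\|P_1)-\kappa\}.$$
At $P=P_\beta$, the two terms tend to $0$ and $I$ as $\beta\to0$. Approaching $\beta$ from below in (7) therefore gives $\lambda_1\le D(P_\beta\|P_1)-\kappa$ for small $\beta$.

Suppose that $\|\mathbf z\|^2/d\ge v_\beta+\eta$ with probability not tending to zero. Intersect this event with $\{W_1\ge e^{-(\lambda_1+\delta)d}\}$, which has high probability by theorem A.3. Theorem A.1 gives a law $P$ with $\mathbb E_PZ^2\ge v_\beta+\eta$ and
$$D(P\|P_0)\le D(P_\beta\|P_0)+O(\delta),\qquad D(P\|P_1)\le D(P_\beta\|P_1)+O(\delta).$$
The expression $(1-\beta)D(P\|P_0)+\beta D(P\|P_1)-D(P\|P_\beta)$ does not depend on $P$, so $D(P\|P_\beta)=O(\delta)$.

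Since $Z^2$ has an exponential moment under $P_\beta$, the Donsker–Varadhan inequality forces $\mathbb E_PZ^2\to v_\beta$ as $\delta\to0$. This is a contradiction. The same argument excludes $\|\mathbf z\|^2/d\le v_\beta-\eta$. ∎
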